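# The exact range of simultaneous diagonalization for stationary functional predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks when the Sobolev smoothness of a slope function can be read from its principal component coefficients. The predictor is a stationary random field on a rectangle, with spectral density between $c_1(1+\|\omega\|^2)^{-s}$ and $c_2(1+\|\omega\|^2)^{-s}$. We prove that the Sobolev space of order $r$ is the $(r/s)$-power space of every such covariance kernel if and only if $r<s+\theta$, where $\theta\in(0,1/2)$ solves
$$\tan(\pi\theta)-\pi\theta=\frac{\pi c_1}{c_2-c_1}.$$
Below this threshold, principal component quantile regression is minimax optimal on Sobolev balls. Beyond it, there are an isotropic Gaussian predictor and a polynomial slope for which no choice of the number of components improves on the rate exponent for smoothness $s+\theta$. The constants in the spectral assumption therefore determine an exponent of convergence. The proof rests on a sharp one-sided Bernstein inequality.

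*Keywords:* Bernstein inequality; functional principal components; power space; quantile regression; rate of convergence; simultaneous diagonalization

## 1. Introduction

Two notions of regularity are used for the slope of a functional linear model. Methods based on functional principal components (FPC) require its coefficients in the eigenbasis of the covariance kernel $C$ to decay (Hall and Horowitz, 2007, Kato, 2012, Wahl, 2018). Penalized methods require it to lie in a Sobolev space (Yuan and Cai, 2010, Cai and Yuan, 2012).

Zhang et al. (2024) proposed a link between the two on multi-dimensional domains. Their Theorem 3.5 states that if the reproducing kernel Hilbert space $\mathcal H_C$ is the Sobolev space $\mathcal W^s$, then
$$\mathcal W^r\cong\mathcal H_C^{r/s}\tag{1}$$
for every $r>1$, where the right side is a power space. Their sufficient condition, Assumption 1′, places the spectral density between $c_1(1+\|\omega\|^2)^{-s}$ and $c_2(1+\|\omega\|^2)^{-s}$. This is also the standard hypothesis in kernel approximation (Wendland, 2005).

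For $r\le s$, relation (1) follows by interpolation (Steinwart and Scovel, 2012). For $r>s$, the published argument raises two isomorphic spaces to a power greater than one, which need not preserve isomorphism, and (1) can fail. We ask how far the spectral assumption actually carries it.

The closest results come from the study of superconvergence. Karvonen, Santin and Wenzel (2025) and Wenzel (2026) showed that power spaces with $r>s$ govern the rates of kernel interpolation. The former paper relates these spaces to boundary conditions, which are usually not explicit. For piecewise linear Green kernels on an interval, Karvonen, Santin and Wenzel (2026, Proposition 2) proved (1) for $r<s+1/2$. For general kernels, the stability theorem of Shneiberg (1974) yields some small gain beyond $s$. One might expect a gain of $1/2$ for all stationary kernels, since for symmetric Lévy operators the boundary regularity exponent does not depend on the constants bounding the symbol (Grube and Ros-Oton, 2026).

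Our main contribution is the exact answer on rectangles of any dimension. The guaranteed gain is an explicit function $\theta(c_2/c_1)$. It is independent of $s$, the dimension and the side lengths, and it is less than $1/2$ whenever $c_2>c_1$. The loss comes from an interaction between opposite sides of the domain. We then show that $\theta$ determines the worst-case rate of FPC quantile regression for smooth slopes.

Exponents depending on such a ratio are known in other problems, including planar elliptic equations (Piccinini and Spagnolo, 1972) and orthogonal polynomials, where Denisov (2016) obtains lower bounds from oscillating weights. Our proofs borrow Prüfer's polar coordinates, the use of inward translations as test functions (Savaré, 1998), and the idea of a dual singular solution (Kondrat'ev, 1967). To our knowledge, the inequality that gives the sharp constant, Lemma 3.2, is new.

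Section 2 sets up the model. Section 3 contains the threshold, the rates and their proofs. Section 4 treats an image model whose threshold can be computed exactly, and Section 5 concludes.

## 2. Functional linear quantile regression with principal components

Let $\mathcal T=\prod_{j=1}^d(-l_j,l_j)$; images correspond to $d=2$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal L_2(\mathcal T)$. We observe $n$ independent copies of $(X,Y)$, where
$$Y=\langle X,\beta_0\rangle+W,\qquad P(W\le0\mid X)=\tau\in(0,1).$$
The field $X$ is centered, with covariance kernel $C$ and covariance operator $L$. The prediction error of $\beta$ is $\|\beta-\beta_0\|_C^2$, where $\|f\|_C^2=\langle Lf,f\rangle$.

Let $\hat L=n^{-1}\sum_iX_i\otimes X_i$ have eigenvalues $\hat\mu_1\ge\hat\mu_2\ge\cdots$, and let $\hat{\mathcal S}_m$ be the span of its first $m$ eigenfunctions. As in Kato (2012), the FPC estimator is
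$$\hat\beta_m=\mathop{\arg\min}_{\beta\in\hat{\mathcal S}_m}\ell_n(\beta),\qquad \ell_n(\beta)=\frac1n\sum_{i=1}^n\rho_\tau(Y_i-\langle X_i,\beta\rangle),$$
with $\rho_\tau(u)=u\{\tau-I(u<0)\}$. When $\hat\mu_m>0$ the minimizers form a compact convex set, and we take its centroid. Otherwise we set $\hat\beta_m=0$.

## 3. Theoretical properties

Subsection 3.1 turns (1) into a question about an integral equation. Subsection 3.2 proves the Bernstein inequality, and Subsection 3.3 derives the threshold. The rates are stated in Subsection 3.4 and proved in Subsection 3.5.

We use the unitary Fourier transform and write $\langle\omega\rangle=(1+\|\omega\|^2)^{1/2}$. The space $H^\sigma(\mathbb R^d)$ has squared norm $\|u\|_\sigma^2=\int\langle\omega\rangle^{2\sigma}|\hat u|^2$. Let $\mathcal W^\sigma$ be its space of restrictions to $\mathcal T$, and let $\widetilde{\mathcal W}^\sigma$ be its subspace of elements supported in $\overline{\mathcal T}$. Three standard facts will be used (McLean, 2000, Chapter 3):

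- $C_c^\infty(\mathcal T)$ is dense in $\widetilde{\mathcal W}^\sigma$.
- $\mathcal W^\sigma$ and $\widetilde{\mathcal W}^{-\sigma}$ are dual under $\langle\cdot,\cdot\rangle$.
- $\mathcal W^\sigma\cong\widetilde{\mathcal W}^\sigma$ for $0\le\sigma<1/2$.

Here $\cong$ means equality with equivalent norms. The positive constants $c$ and $K$ may change between occurrences.

### 3.1. Covariance function

**Assumption 1.** For some $s>d/2$ and an even measurable function $a$ with $1\le a\le\kappa$,
$$C(x,x')=(2\pi)^{-d}\int e^{i\omega^\top(x-x')}a(\omega)\langle\omega\rangle^{-2s}\,d\omega .$$

After multiplying $C$ by a constant, this is the spectral assumption of the introduction with $\kappa=c_2/c_1$.

Let $(\mu_k,\phi_k)$ be the eigensystem of $L$. Put $\nu_k=\mu_k^{-1/(2s)}$ and $f_k=\langle f,\phi_k\rangle$. For real $\sigma$, let $\mathcal E^\sigma$ be the completion of the span of the $\phi_k$ under
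$$|f|_\sigma^2=\sum_k\nu_k^{2\sigma}f_k^2 .$$
The power space in (1) is $\mathcal H_C^{r/s}=\mathcal E^r$.

The operator $L$ multiplies the Fourier transform by $a\langle\omega\rangle^{-2s}$ and then restricts to $\mathcal T$. It therefore extends to a bounded map $\widetilde{\mathcal W}^{t-s}\to\mathcal W^{t+s}$ for every real $t$.

**Lemma 3.1.** *Under Assumption 1, $\mathcal E^\sigma\cong\mathcal W^\sigma$ and $\mathcal E^{-\sigma}\cong\widetilde{\mathcal W}^{-\sigma}$ for $0\le\sigma\le s$, and $\nu_k\asymp k^{1/d}$. For $0\le t\le s$, relation (1) holds at $r=s+t$ if and only if $L:\widetilde{\mathcal W}^{t-s}\to\mathcal W^{t+s}$ is onto.*

**Proof.** For $u\in\mathcal L_2(\mathcal T)$ we have $|u|_{-s}=\|u\|_C\asymp\|u\|_{-s}$. Hence $\mathcal E^{-s}\cong\widetilde{\mathcal W}^{-s}$, and $\mathcal E^s\cong\mathcal W^s$ by duality. Interpolation with $\mathcal L_2$, followed by duality, gives the intermediate orders. The $\nu_k^{-s}$ are comparable to the singular values of $\mathcal W^s\hookrightarrow\mathcal L_2$, which have order $k^{-s/d}$. Finally,
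$$\mathcal E^{s+t}=L\mathcal E^{t-s}=L\widetilde{\mathcal W}^{t-s}\subset\mathcal W^{s+t}$$
continuously, and the open mapping theorem applies. □

### 3.2. A one-sided Bernstein inequality

Write $y_\pm=\max(\pm y,0)$ and $\Lambda(p)=(p-\arctan p)/\pi$.

**Lemma 3.2.** *Let $F\in\mathcal L_2(\mathbb R)$ be complex valued, with Fourier transform supported in $[-l,l]$. For $p>0$ and either sign,*
$$\int\Big\{|F|^2\pm\frac p{2l}(|F|^2)'\Big\}_-\le\Lambda(p)\int|F|^2 .$$

For $F(y)=\cos(ly)$ there is equality over each period.

**Proof.** The left side is subadditive in $|F|^2=(\operatorname{Re}F)^2+(\operatorname{Im}F)^2$. After scaling and reflection, it suffices to bound
$$J=\int(pUU'-U^2)_+$$
for a real $U\ne0$ with spectrum in $[-1,1]$. Put $D=U''+U$ and
$$M=\int UD=\int_{-1}^1\frac{|\hat D(\xi)|^2}{1-\xi^2}\,d\xi\ \ge\int D^2.\tag{2}$$

Since $U$ is real analytic, we can write $U'+iU=Re^{i\varphi}$ with $R$ and $\varphi$ real analytic, allowing $R$ to change sign. The function $R$ is square integrable and vanishes at infinity. Differentiation gives
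$$R'=D\cos\varphi,\qquad R\varphi'=R-D\sin\varphi.\tag{3}$$
Also $R^2\varphi'=U'^2-UU''$, so $\int R^2\varphi'=2\int U^2-2M$.

*Step 1: an identity for $J$.* Let $\alpha_0=\arctan p$. Define $\pi$-periodic functions by
$$H(\alpha)=\tfrac12\sin^2\alpha\,(p-\tan\alpha),\qquad b(\alpha)=\tfrac12\tan^2\alpha\qquad(0\le\alpha\le\alpha_0),$$
and $H=b=0$ on $(\alpha_0,\pi)$. Then $H$ is Lipschitz, and almost everywhere
$$\{R^2H(\varphi)\}'=(pUU'-U^2)_+-R^2b(\varphi)\varphi'.$$
Thus $J=\int R^2b(\varphi)\varphi'$.

Let $S(y)=\sum_{k\ge1}k^{-1}\sin2ky$, which equals $\pi/2-y$ on $(0,\pi)$. The function $y\mapsto\int_0^{\alpha_0}b(\alpha)S(y-\alpha)\,d\alpha$ has derivative $\pi b-(p-\alpha_0)/2$. Integration by parts now gives
$$\pi J=(p-\alpha_0)\int U^2-\int_0^{\alpha_0}b(\alpha)(2M+I_\alpha)\,d\alpha,\qquad I_\alpha=\int2RD\cos\varphi\,S(\varphi-\alpha).$$
It remains to prove $I_\alpha\ge-2M$.

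*Step 2: separating the first harmonic.* The series for $S$ gives
$$2\cos\varphi\,S(\varphi-\alpha)=\sin(\varphi-2\alpha)+g(\varphi),\qquad g(\varphi)=\sum_{|j|\ge3,\ j\text{ odd}}g_je^{ij\varphi},$$
with bounded pointwise convergence. Since $\int U'D=0$, the first term contributes $M\cos2\alpha$ to $I_\alpha$. The coefficients satisfy
$$2|g_{\pm(2k+1)}|=\Big|\frac1k+\frac{e^{2i\alpha}}{k+1}\Big|=\frac{\{(2k+1)^2\cos^2\alpha+\sin^2\alpha\}^{1/2}}{k(k+1)},$$
so
$$\sum_j\frac{|g_j|}{|j|}\le\frac13(1+8\cos^2\alpha)^{1/2}\le\cos^2\alpha+\frac{25}{72}.\tag{4}$$
Moreover, if $y\in(0,\pi)$ equals $\varphi-\alpha$ modulo $\pi$, then
$$g(\varphi)\sin\varphi=(\pi/2-y)\sin2\varphi-\sin^2y+\sin^2\alpha\ \ge\ \sin^2\alpha-\pi/2,\tag{5}$$
because $\sin^2y\le\min(y,\pi-y)$.

*Step 3: the higher harmonics.* For $|j|\ge3$, let $D_j$ be the solution of $D_j'+ijD_j=D$ with spectrum in $[-1,1]$. Integrating $(D_jRe^{ij\varphi})'$ and using (3), we get
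$$\int RDe^{ij\varphi}=\int D^2e^{ij\varphi}\sin\varphi-\int De^{ij\varphi}(D_j\cos\varphi+D_j'\sin\varphi).$$
The last integral has modulus at most
$$\frac1{2|j|}\int\{D^2+j^2|D_j|^2+j^2|D_j'|^2\}=\frac1{2|j|}\int|\hat D|^2\Big\{1+\frac{(1+\xi^2)(1+\xi^2/j^2)}{(1-\xi^2/j^2)^2}\Big\}d\xi,$$
where we used that $|\hat D|$ is even. The expression in braces is at most $2/(1-\xi^2)$, so this bound is at most $M/|j|$.

Summing over $j$ and applying (2), (4) and (5), we obtain
$$I_\alpha\ge M\Big(\cos2\alpha+\sin^2\alpha-\frac\pi2-\cos^2\alpha-\frac{25}{72}\Big)=-\Big(\frac\pi2+\frac{25}{72}\Big)M\ge-2M.\qquad\square$$

### 3.3. Smoothness of the slope function

For $\kappa>1$, let $\theta=\theta(\kappa)$ be the unique solution in $(0,1/2)$ of
$$\tan(\pi\theta)-\pi\theta=\frac\pi{\kappa-1},\tag{6}$$
and put $\theta(1)=1/2$.

**Theorem 3.3.**

(i) *Under Assumption 1, $\mathcal W^r\cong\mathcal H_C^{r/s}$ for every $0\le r<s+\theta(\kappa)$.*

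(ii) *For $\kappa>1$, consider the isotropic covariance with*
$$a(\omega)=1+(\kappa-1)\,I\{\sin(2l_1\|\omega\|+\pi s)<-\cos\pi\theta\}.\tag{7}$$
*There is a nonzero distribution $z_0$ supported in $\overline{\mathcal T}$ with the following property. If $f\in C^\infty(\overline{\mathcal T})$ and $\langle f,z_0\rangle\ne0$, then $f\notin\mathcal H_C^{r/s}$ for every $r\ge s+\theta$. Such an $f$ can be chosen to be a polynomial.*

For example, $\theta(2)\approx0.43$, $\theta(10)\approx0.28$ and $\theta(100)\approx0.14$. As $\kappa\to\infty$, $\theta\sim\{3/(\pi^2\kappa)\}^{1/3}$. So if the constants are left unspecified, the spectral assumption implies (1) exactly for $r\le s$.

The two parts follow from the next two lemmas, which are proved at the end of this subsection.

**Lemma 3.4.** *Let $0<t<\theta(\kappa)$. There is a linear map $T$ of $C_c^\infty(\mathcal T)$ into itself such that $\|Tu\|_{\sigma-2t}\lesssim\|u\|_\sigma$ for every real $\sigma$, and*
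$$\operatorname{Re}\int a\langle\omega\rangle^{-2\sigma}\,\widehat{Tu}\,\overline{\hat u}\ \ge\ c\|u\|_{t-\sigma}^2-K\|u\|_{-\sigma}^2\tag{8}$$
*for every $\sigma\ge0$ and every measurable $a$ with $1\le a\le\kappa$. The constants may depend on $\sigma$.*

**Lemma 3.5.** *Let $0<t<1/2$. Let $V$ be $2\pi$-periodic and of bounded variation on a period, with*
$$\int_0^{2\pi}V(y)(\cos\pi t+\sin y)\,dy=0.\tag{9}$$
*Suppose Assumption 1 holds and that, outside a bounded set, $a$ is one of the functions $V(2l_1|\omega_1|+\pi s)$ and $V(2l_1\|\omega\|+\pi s)$. Then there is a nonzero distribution $z_0$ supported in $\overline{\mathcal T}$ such that each $f\in C^\infty(\overline{\mathcal T})$ with $\langle f,z_0\rangle\ne0$ satisfies*
$$\sum_k\nu_k^{2s}f_k^2\min(1,\nu_k/N)\gtrsim N^{-2t}\quad\text{for all large }N.\tag{10}$$
*In particular, $f\notin\mathcal E^{s+t}$.*

**Proof of Theorem 3.3.** For (i), Lemma 3.1 leaves the case $r=s+t$ with $0<t<\theta$. Apply (8) first with $\sigma=s$, and then with $\sigma=0$ and $a=1$. For large $K$, the operator $T_1=T+K$ satisfies
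$$\langle Lu,T_1u\rangle\ge c\|u\|_{t-s}^2,\qquad\langle u,T_1u\rangle\ge c\|u\|_t^2.$$
The two bilinear forms extend boundedly to $\widetilde{\mathcal W}^{t-s}$ and $\widetilde{\mathcal W}^t$, respectively.

Let $f\in\mathcal W^{s+t}$. The Lax–Milgram theorem gives $u\in\widetilde{\mathcal W}^{t-s}$ such that $g=Lu-f$ satisfies $\langle g,T_1v\rangle=0$ for all $v\in C_c^\infty(\mathcal T)$. Since $t<1/2$, we have $g\in\mathcal W^t\cong\widetilde{\mathcal W}^t$. Letting $v\to g$ in this space gives $c\|g\|_t^2\le0$. Thus $L$ is onto, and Lemma 3.1 proves (i).

For (ii), take $t=\theta$ and $V(y)=1+(\kappa-1)I(\sin y<-\cos\pi\theta)$. The integral in (9) equals
$$2\pi\cos\pi\theta-2(\kappa-1)(\sin\pi\theta-\pi\theta\cos\pi\theta),$$
which vanishes by (6). Lemma 3.5 applies. A nonzero compactly supported distribution cannot annihilate all polynomials. □

The jumps in (7) are not the cause of the failure. Replace $V$ by its Fejér means, and modify $a$ near the origin to make it smooth. The covariances then decay rapidly, and (9) holds with values of $t$ decreasing to $\theta$.

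Conversely, changing $a$ on a bounded set affects only $K$ in (8). In part (i), $\kappa$ may therefore be replaced by the ratio of the upper and lower limits of $a$ at infinity. For Matérn kernels this ratio is one.

**Proof of Lemma 3.4.** Put $p=\tan\pi t$ and
$$\delta_\epsilon=1-(\kappa-1)\Lambda\{(1+\epsilon)p\}.$$
By (6), $\delta_0>0$. Fix $\epsilon\in(0,1)$ so small that $\delta_\epsilon>2d\kappa p\epsilon$.

*Step 1: the operator.* Choose a smooth $b$ with $|b(y)-y|<\epsilon$ on $[-1,1]$ and $b(y)=\pm1$ for $\pm y\ge1-\epsilon/2$. Put $b_j(x)=b(x_j/l_j)$ and $u_j^\pm=(1\mp b_j)u/2$. With $e_j$ the coordinate vectors, define
$$Tu(x)=\frac{2t}{\Gamma(1-2t)\cos\pi t}\sum_{j,\pm}\int_0^{\epsilon l_j/4}\frac{u_j^\pm(x)-u_j^\pm(x\mp ye_j)}{y^{1+2t}}\,dy.$$
Each $u_j^\pm$ vanishes near the side toward which it is translated, so $Tu\in C_c^\infty(\mathcal T)$. The formula
$$\int_0^\infty(1-e^{-iy\xi})y^{-1-2t}\,dy=\frac{\Gamma(1-2t)}{2t}(i\xi)^{2t}$$
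shows that
$$\widehat{Tu}=\sum_j|\omega_j|^{2t}\{\hat u-ip\operatorname{sgn}(\omega_j)\widehat{b_ju}\}+\widehat{T_0u},$$
where $T_0$ is bounded in every Sobolev norm. This proves the bound on $T$. The term $T_0u$ contributes $O(\|u\|_{-\sigma}^2)$ to (8).

*Step 2: replacing $b_j$ by $x_j/l_j$.* On $\mathcal T$, the difference $b_j-x_j/l_j$ agrees with a function in $C_c^\infty(\mathbb R^d)$ bounded by $\epsilon$. Its commutator with the Fourier multiplier $\langle\omega\rangle^{t-\sigma}$ has order $t-\sigma-1$. Hence
$$\|(b_j-x_j/l_j)u\|_{t-\sigma}\le\epsilon\|u\|_{t-\sigma}+K\|u\|_{-\sigma}.$$
Let $h=|\hat u|^2$ and $w_j^\pm=(\omega_j)_\pm^{2t}\langle\omega\rangle^{-2\sigma}$. Since $\widehat{x_ju}=i\partial_j\hat u$, the left side of (8) is at least
$$\sum_{j,\pm}\int aw_j^\pm\Big(h\pm\frac p{2l_j}\partial_jh\Big)-2d\kappa p\epsilon\|u\|_{t-\sigma}^2-K\|u\|_{-\sigma}^2.\tag{11}$$

*Step 3: applying the Bernstein inequality.* For real $G$ we have $aG\ge G-(\kappa-1)G_-$. Consider any line in direction $e_j$, and any $F\in\mathcal L_2(\mathbb R)$ with spectrum in $[-(1+\epsilon)l_j,(1+\epsilon)l_j]$. Lemma 3.2 gives
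$$\int a\Big\{|F|^2\pm\frac p{2l_j}(|F|^2)'\Big\}d\omega_j\ge\delta_\epsilon\int|F|^2d\omega_j.\tag{12}$$

Take a real Schwartz function $\psi$ with spectrum in $[-\epsilon l_j,\epsilon l_j]$ and $\int\psi^2=1$. Apply (12) to $F=\hat u(\omega)\psi(\omega_j-y)$. Multiply by $w=w_j^\pm$ evaluated at $\omega_j=y$, and integrate over $y$ and the other coordinates. If $w_*$ denotes the convolution of $w$ with $\psi^2$ in the $j$th coordinate, the result is
$$\int a\Big\{w_*h\pm\frac p{2l_j}\partial_j(w_*h)\Big\}\ge\delta_\epsilon\int w_*h.$$

Because $2t<1$, we have $|w(\omega-ye_j)-w(\omega)|\lesssim\langle y\rangle^K\langle\omega\rangle^{-2\sigma}$. Since $\int\psi^2=1$ and $\int(\psi^2)'=0$, it follows that
$$|w_*-w|+|\partial_jw_*|\lesssim\langle\omega\rangle^{-2\sigma}.$$
Also
$$\int\langle\omega\rangle^{-2\sigma}|\partial_jh|\le2\|u\|_{-\sigma}\|x_ju\|_{-\sigma}\lesssim\|u\|_{-\sigma}^2.$$
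Each integral in (11) is therefore at least $\delta_\epsilon\int w_j^\pm h-K\|u\|_{-\sigma}^2$. Since $1+\sum_j|\omega_j|^{2t}\ge\langle\omega\rangle^{2t}$, this proves (8) with $c=\delta_\epsilon-2d\kappa p\epsilon$. □

**Proof of Lemma 3.5.** We construct a singular solution of $Lz_0=0$. Write $l=l_1$, $\omega=(\xi,\omega')$ and $\gamma=s+t-1/2$.

*Step 1: singularities on two opposite sides.* The function $(1+i\xi)^\gamma$ is the Fourier transform of a real distribution supported in $[0,\infty)$. Away from the origin, this distribution agrees with a Schwartz function. Multiply it by a cutoff equal to one near the origin, obtaining $v$ supported in $[0,l]$.

Choose a nonzero real $\chi\in C_c^\infty(\prod_{j\ge2}(-l_j,l_j))$, omitted when $d=1$, and set
$$z(x)=\{v(l+x_1)+v(l-x_1)\}\chi(x_2,\dots,x_d).$$
For $|\xi|\ge1$,
$$\hat z=\{2|\xi|^\gamma\cos\vartheta+O(|\xi|^{\gamma-1})\}\hat\chi(\omega'),\qquad\vartheta=l|\xi|+\pi\gamma/2.$$
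Thus $z\in\widetilde{\mathcal W}^\sigma$ exactly when $\sigma<-s-t$.

*Step 2: $Lz\in\mathcal W^s$.* Note that $2l|\xi|+\pi s=2\vartheta-\pi t+\pi/2$, and put
$$G(\vartheta)=V(2\vartheta-\pi t+\pi/2)\cos\vartheta.$$
Let $\eta$ be smooth and even, zero near the origin and one for $|\xi|\ge1$. Modulo the Fourier transform of an element of $H^s(\mathbb R^d)$,
$$a\langle\omega\rangle^{-2s}\hat z\equiv2\eta(\xi)|\xi|^{\gamma-2s}G(\vartheta)\hat\chi(\omega').\tag{13}$$

To check (13), consider $k\le|\xi|\le k+1$ with $k\ge1$. There $0\le\|\omega\|-|\xi|\le\|\omega'\|^2/k$. Since $V$ has bounded variation, the squared difference between the two forms of $a$ has integral $O(\|\omega'\|^2/k)$ over these $\xi$. The other replacements have size $O(\langle\omega'\rangle^2/k)$ relative to $|\xi|^{\gamma-2s}|\hat\chi|$. The rapid decay of $\hat\chi$ absorbs all powers of $\langle\omega'\rangle$. The squared $H^s$ norm of the error is thus $O(1+\sum_kk^{2t-2})$, which is finite.

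The function $G$ has only odd harmonics. We have
$$2\cos\vartheta\cos(\vartheta-\pi t)=\cos\pi t+\sin(2\vartheta-\pi t+\pi/2),$$
so (9) says that $G$ is orthogonal to $\cos(\vartheta-\pi t)$. Its first harmonic is therefore a multiple of $\sin(\vartheta-\pi t)$. Now
$$\operatorname{Re}\{e^{il\xi}(1-i\xi)^{\gamma-2s}\}=-|\xi|^{\gamma-2s}\sin(\vartheta-\pi t)+O(|\xi|^{\gamma-2s-1}),$$
and the left side is the transform of a distribution supported in $|x_1|\ge l$. So the first harmonic contributes to (13) a term whose restriction to $\mathcal T$ lies in $\mathcal W^s$.

The inverse transforms of $\eta(\xi)I(\pm\xi>0)|\xi|^{\gamma-2s}$ agree with Schwartz functions away from the origin. The harmonics of order $|j|\ge3$ contribute translates of these two distributions by $\pm jl$, with bounded coefficients. Their sum, multiplied by $\chi$, converges in $C^\infty(\overline{\mathcal T})$. Hence $Lz\in\mathcal W^s$.

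*Step 3: the lower bound.* By Lemma 3.1, $Lz=Lu_0$ for some $u_0\in\widetilde{\mathcal W}^{-s}$. Put $z_0=z-u_0$. Then $Lz_0=0$, and $z_0\ne0$ because $z\notin\widetilde{\mathcal W}^{-s}$.

Take $\varrho\in C_c^\infty(0,l)$ with integral one. For $N\ge1$, define $z_N$ in the same way as $z_0$, with the same $u_0$ but with $v*N\varrho(N\cdot)$ in place of $v$. Its support remains in $\overline{\mathcal T}$, and
$$\|z_N\|_{-s}^2\lesssim1+\int\langle\xi\rangle^{2t-1}|\hat\varrho(\xi/N)|^2d\xi\lesssim N^{2t},$$
$$\|z_N-z_0\|_{-s-1/2}^2\lesssim\int\langle\xi\rangle^{2t-2}\min(1,\xi^2/N^2)\,d\xi\lesssim N^{2t-1}.$$
Lemma 3.1 and $Lz_0=0$ now give $|z_N|_{-s}^2\lesssim N^{2t}$ and
$$|z_N|_{-s-1/2}^2=|Lz_N|_{s-1/2}^2\asymp\|L(z_N-z_0)\|_{\mathcal W^{s-1/2}}^2\lesssim N^{2t-1}.$$
Use the first bound for $\nu_k>N$ and the second for $\nu_k\le N$. The Cauchy–Schwarz inequality yields
$$\langle f,z_N\rangle^2\lesssim\sum_k\nu_k^{2s}f_k^2\,N^{2t}\min(1,\nu_k/N).$$
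The left side tends to $\langle f,z_0\rangle^2>0$, which proves (10).

Finally, $N^{2t}\min(1,\nu_k/N)$ is at most $\nu_k^{2t}$ and tends to zero for each $k$. If $f$ belonged to $\mathcal E^{s+t}$, dominated convergence would contradict (10). □

### 3.4. Rates of convergence

**Assumption 2.** The conditional density of $W$ given $X$ is uniformly bounded, and is uniformly bounded away from zero on a fixed neighborhood of the origin.

**Assumption 3.** There is a constant $K$ such that $E\langle X,f\rangle^4\le K\|f\|_C^4$ for all $f\in\mathcal L_2(\mathcal T)$.

Put
$$q(r)=\frac{2(r+s)}{2(r+s)+d}.$$

**Theorem 3.6.** *Let Assumptions 1–3 hold, and let $0<r<s+\theta(\kappa)$ and $m\asymp n^{1-q(r)}$. For every $B>0$,*
$$\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{\|\beta_0\|_{\mathcal W^r}\le B}P\{\|\hat\beta_m-\beta_0\|_C^2>An^{-q(r)}\}=0.$$

The theorem assumes only Sobolev smoothness of the slope and needs no spacing between eigenvalues. For least squares, Wahl (2018) gives comparable bounds under a decay condition on the coefficients.

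**Theorem 3.7.** *Let $X$ be Gaussian with the covariance given by (7). Let $W$ be independent of $X$ and normal, with variance one and $\tau$-quantile zero. Fix any $\beta_0\in C^\infty(\overline{\mathcal T})$ with $\langle\beta_0,z_0\rangle\ne0$. Then*
$$\min_{1\le m\le n}\|\hat\beta_m-\beta_0\|_C^2=n^{-q(s+\theta)+o_p(1)}.$$

The minimum covers every data-driven choice of $m$. For images the exponent is $(2s+\theta)/(2s+\theta+1)$.

The failure of (1) does not change the minimax exponent $q(r)$ found by Zhang et al. (2024). That exponent depends only on the eigenvalues of the form $\|\cdot\|_C^2$ on $\mathcal W^r$, and these have order $k^{-2(r+s)/d}$ for every $r$. The upper estimate follows by multiplying the singular values of $\mathcal W^r\hookrightarrow\mathcal L_2$ and $L^{1/2}$. For the lower estimate, take the span of $k$ disjoint bumps of width of order $k^{-1/d}$. On it, $\|f\|_{\mathcal W^\sigma}\lesssim k^{\sigma/d}\|f\|$ and $\|f\|^2\lesssim\|f\|_C\|f\|_{\mathcal W^s}$.

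By the bounds of Cai and Yuan (2012), the rate in Theorem 3.6 is thus optimal. In the setting of Theorem 3.7 with $\tau=1/2$, their penalized estimator of order $r>d/2$ attains $n^{-q(r)}$. It beats every FPC estimator by a power of $n$ as soon as $r>s+\theta$.

### 3.5. Proofs of results on rates of convergence

Both proofs start from the same event. Suppose $m^2/n\to0$. Put $\lambda=\mu_m$ and $\Delta=\hat L-L$, and let $\hat\Pi$ be the orthogonal projection onto $\hat{\mathcal S}_m$. Assumption 3 and Lemma 3.1 give
$$E\langle\Delta f,g\rangle^2\lesssim n^{-1}\|f\|_C^2\|g\|_C^2,\qquad\sum_k\frac{\mu_k}{\mu_k+\lambda}\lesssim m.\tag{14}$$
So $(L+\lambda)^{-1/2}\Delta(L+\lambda)^{-1/2}$ has expected squared Hilbert–Schmidt norm $O(m^2/n)$. With probability tending to one, $\pm\Delta\le(L+\lambda)/4$, and we work on this event.

The min–max principle gives $\hat\mu_m\ge\lambda/2$ and $\hat\mu_{m+1}\le3\lambda/2$. Consequently,
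$$\begin{aligned}&\lambda\|h\|^2\le5\|h\|_C^2\quad\text{and}\quad\langle\hat Lh,h\rangle\le\tfrac52\|h\|_C^2&&\text{for }h\in\hat{\mathcal S}_m,\\&\|h\|_C^2\le3\lambda\|h\|^2&&\text{for }h\perp\hat{\mathcal S}_m.\end{aligned}\tag{15}$$

**Proof of Theorem 3.6.** Since $2s>d$, we have $m^2/n\to0$. Put $\delta^2=m/n\asymp\lambda^{1+r/s}$ and $\|h\|_*^2=\|h\|_C^2+\lambda\|h\|^2$. All bounds below are uniform over the Sobolev ball.

Let $b=(I-\hat\Pi)\beta_0$ and $v=(L+\lambda)^{-1}\beta_0$. Theorem 3.3 gives $|\beta_0|_r\lesssim1$. Since $r<2s$, it follows that $\lambda\|v\|\lesssim\lambda^{r/(2s)}$ and $\lambda\|v\|_C^2\lesssim1$. Pair the identity $\beta_0=(\hat L+\lambda)v-\Delta v$ with $b$. Using (15), and then (14), we get
$$\|b\|_*^2\le4\lambda\|b\|^2\lesssim\lambda^3\|v\|^2+\lambda^2\|(L+\lambda)^{-1/2}\Delta v\|^2=O_p(\delta^2).$$

Let $\mathcal R_n(h)=\ell_n(\beta_0+h)-\ell_n(\beta_0)$, and let $\mathcal R(h)$ be its expectation for fixed $h$. For small $\|h\|_C$ we have $\mathcal R(h)\asymp\|h\|_C^2$. The lower bound is Lemma 3.3 of Zhang et al. (2024), which does not use (1). The upper bound follows from their identity (12) and the bounded density.

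Symmetrization and contraction give, for $A\ge1$,
$$E\sup_{\|h\|_*\le4A\delta}|\mathcal R_n(h)-\mathcal R(h)|\lesssim A\delta\{n^{-1}E\|(L+\lambda)^{-1/2}X\|^2\}^{1/2}\lesssim A\delta^2.$$
For large $A$, with probability arbitrarily close to one, this supremum is at most $A^{3/2}\delta^2$ and $\|b\|_*\le A^{1/2}\delta$.

Take $h\in\hat{\mathcal S}_m$ with $\|h\|_C=A\delta$. By (15), $\|h-b\|_*\le4A\delta$. For large $A$ and then large $n$,
$$\ell_n(\hat\Pi\beta_0+h)-\ell_n(\hat\Pi\beta_0)\ge\{c(A-A^{1/2})^2-KA-2A^{3/2}\}\delta^2>0.$$
By convexity, every minimizer lies within $A\delta$ of $\hat\Pi\beta_0$ in $\|\cdot\|_C$. Hence $\|\hat\beta_m-\beta_0\|_C\le2A\delta$. □

**Proof of Theorem 3.7.** The upper bound follows from Theorem 3.6 as $r\uparrow s+\theta$. We prove the lower bound in three steps.

*Step 1: the population tail.* Fix $\epsilon>0$ and apply (10) with $N^{1+\epsilon}$ in place of $N$. By Theorem 3.3(i), $\beta_0\in\mathcal E^{s+t}$ for all $t<\theta$. The terms with $\nu_k\le N$ therefore contribute $O(N^{-2t-\epsilon})$, and those with $\nu_k>N^{1+2\epsilon}$ contribute $O(N^{-2t(1+2\epsilon)})$. For $t$ close to $\theta$, both are $o(N^{-2\theta(1+\epsilon)})$. Hence
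$$\sum_{N<\nu_k\le N^{1+2\epsilon}}\nu_k^{2s}\beta_{0k}^2\gtrsim N^{-2\theta(1+\epsilon)}.$$
Since $\mu_k=\nu_k^{-2s}$ and $\epsilon$ is arbitrary,
$$\sum_{\nu_k>N}\mu_k\beta_{0k}^2\ge N^{-2(2s+\theta)-o(1)}.\tag{16}$$

*Step 2: few components.* Write $q=q(s+\theta)$ and fix $0<\epsilon<1-q$. Put $m_0=\lfloor n^{1-q-\epsilon}\rfloor$ and $\delta^2=m_0/n$, and use (15) at $m=m_0$. Let $Q$ project onto the span of the $\phi_k$ with $\mu_k\le\lambda/4$. By (16), $\|Q\beta_0\|_C^2\ge n^{-q}$ for large $n$.

The operator $G=L^{1/2}Q\hat\Pi$ satisfies
$$G\hat L-LQG=L^{1/2}Q\Delta\hat\Pi.$$
In operator norm, $\|G\hat L\|\ge\lambda\|G\|/2$ and $\|LQG\|\le\lambda\|G\|/4$. By (14),
$$E\|L^{1/2}Q\Delta\|_{\mathrm{HS}}^2\lesssim n^{-1}\sum_{k>m_0}\mu_k^2\lesssim\lambda^2\delta^2.$$
Thus $\|G\|=O_p(\delta)$.

Suppose some $\beta\in\hat{\mathcal S}_{m_0}$ satisfies $\|\beta-\beta_0\|_C\le\delta$. Since $\delta^2\lesssim\lambda$, (15) gives
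$$\|\beta-\hat\Pi\beta_0\|\le(5/\lambda)^{1/2}\{\delta+(3\lambda)^{1/2}\|\beta_0\|\}\lesssim1.$$
It follows that
$$n^{-q/2}\le\|Q\beta_0\|_C\le\delta+\|G\beta\|\le\delta+K\|G\|.$$
This event has probability tending to zero, because $\delta\asymp n^{-(q+\epsilon)/2}$. So, with probability tending to one, $\|\hat\beta_m-\beta_0\|_C>\delta$ for all $m\le m_0$.

*Step 3: many components.* Condition on the predictors, for which $\hat\mu_n>0$ almost surely. Let $h\in\hat{\mathcal S}_{m_0}$ be the least squares fit to the centered errors $W_i-EW_i$. It is centered Gaussian and independent of the residuals, and $n\langle\hat Lh,h\rangle\sim\chi^2_{m_0}$.

For $m_0\le m\le n$, the difference $\hat\beta_m-h$ is the FPC estimator computed from the responses $Y_i-\langle X_i,h\rangle$. It is therefore independent of $h$. Anderson's (1955) inequality and (15) give
$$P(\|\hat\beta_m-\beta_0\|_C^2\le\delta^2/5)\le P(\|h\|_C^2\le\delta^2/5)\le P(\chi_{m_0}^2\le m_0/2)\le e^{-m_0/16}.$$
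Take a union bound over $m$ and combine it with Step 2. With probability tending to one, the minimum error is at least $\delta^2/5\asymp n^{-q-\epsilon}$. □

## 4. Application to images with fold-over

Oscillating spectral densities arise when signal from outside the field of view is folded into an image. Let $d=2$, and let $Z$ be a stationary Gaussian field with covariance $e^{-\|x-x'\|}$, so that $s=3/2$. Suppose we observe
$$X(x)=Z(x)+\zeta Z(x+2l_1e_1),\qquad x\in\mathcal T,\quad0<\zeta<1.$$
Up to a constant factor, Assumption 1 holds with $a=1+\zeta^2+2\zeta\cos(2l_1\omega_1)$.

**Proposition 4.1.** *Let $t_\zeta=\pi^{-1}\arccos\{\zeta/(1+\zeta^2)\}$. For this predictor, (1) holds if and only if $r<3/2+t_\zeta$.*

**Proof.** The function $V(y)=1+\zeta^2-2\zeta\sin y$ satisfies (9) at $t=t_\zeta$, so Lemma 3.5 gives necessity.

For sufficiency, note that for $t<1/2$ the proof of Theorem 3.3(i) uses $t<\theta$ only to obtain (12), with a constant bounded away from zero as $\epsilon\to0$. That inequality is immediate when $a$ is constant along the line. This covers direction $e_2$ and the case $a=1$.

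In direction $e_1$, the integral $\int e^{2il_1\xi}|F|^2d\xi$ pairs two disjoint pieces of $\hat F$. Its modulus is thus at most $\frac12\int|F|^2$. Integration by parts then gives (12) with the constant
$$1+\zeta^2-\zeta(1+p^2)^{1/2}=1+\zeta^2-\zeta/\cos\pi t,$$
which is positive for $t<t_\zeta$. □

As $\zeta$ increases from $0$ to $1$, the threshold falls from $2$ to $11/6$. In particular, (1) fails at the usual thin-plate order $r=2$. The proofs in Subsection 3.5 apply with $t_\zeta$ in place of $\theta$. For every smooth slope outside a hyperplane, the best FPC prediction error under normal errors is
$$n^{-(3+t_\zeta)/(4+t_\zeta)+o_p(1)}.$$
The exponent varies with $\zeta$, although the space $\mathcal H_C$ and the order of the eigenvalues do not.

## 5. Discussion

We have determined how much of the Sobolev scale the principal components of a stationary field on a rectangle are guaranteed to represent. The same threshold applies to kernel interpolation. By Theorem 3.3 and the estimate of Karvonen, Santin and Wenzel (2025), interpolation at fill distance $h$ has $\mathcal L_2$ error $O(h^r)$ on all of $\mathcal W^r$ for $s\le r<s+\theta$, with no boundary conditions. When $s>d/2+\theta$, Theorem 1(i) of Wenzel (2026) shows that for the kernel (7) no exponent above $s+\theta$ is possible, even for a polynomial target.

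The rectangular shape enters through Lemma 3.4, where translations along the axes reduce the estimate to one dimension. We have not determined the threshold on curved or nonconvex domains, where more than two parts of the boundary may interact. The factor $n^{o_p(1)}$ in Theorem 3.7 also remains to be identified.
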